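# REGO at Every Order: Universal Strong Consistency of Rank-based Graph Estimators of Rényi and Shannon Information

Claude

*Autonomous unpublished manuscript*

## Abstract

REGO estimates Rényi information by solving a Euclidean graph optimization problem on the ranks of a sample. Póczos, Kirshner and Szepesvári proved it strongly consistent for densities in dimension $d\ge3$ and orders $1/2<\alpha<1$. We extend the estimator to all positive orders and determine exactly those at which it is universally consistent. For spanning trees, tours and $k$-nearest neighbor graphs, it is strongly consistent for every distribution on $\mathbb R^d$, $d\ge2$, if and only if $0<\alpha<2$. This range includes Shannon information, and the information may be infinite. Convergence is locally uniform in the order where the information is finite, and $\alpha$ may increase to one at any speed. We also obtain sharp bounds on the effect of adversarial outliers, and consistency at orders $\alpha\le1$ for a class of ergodic processes that need not be mixing.

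## 1 Introduction

Mutual information is a standard measure of dependence in feature selection, independent component analysis and image registration. In these applications little is known about the distribution of the data, which may have atoms, singular parts or an unbounded density. It is therefore useful to have estimators whose consistency requires no assumptions.

Póczos, Kirshner and Szepesvári (2010) introduced REGO, which replaces the observations by their ranks and measures the length of an optimal graph on the resulting points. They proved strong consistency for $d\ge3$ and $1/2<\alpha<1$, conjectured it for $d=2$, and left open the estimation of Shannon information by letting $\alpha\to1$. Pál et al. (2010) asked how fast $\alpha$ may tend to one, and whether logarithmic edge weights give a strongly consistent estimator.

We answer these consistency questions and go past the Shannon order. Theorem 2 gives strong consistency for every distribution, simultaneously for all $0<\alpha<2$, and shows that this range is exact. If each point is joined only to its $r$-th neighbor, the exact range is $0<\alpha<r+1$. Thus information of every positive finite order has a universally strongly consistent estimator of this type.

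The main difficulty is at $\alpha\ge1$. There the edge weight is unbounded near zero, and the usual smoothness inequality for Euclidean functionals fails. The shortest edges are also those that ranking distorts most. We control them almost surely, assuming only that the information to be estimated is finite.

Section 2 states the problem and Section 3 describes the estimator. Section 4 treats consistency, robustness and dependent observations, and Section 5 concludes.

## 2 Problem Setup

Let $\mathbf X,\mathbf X_1,\mathbf X_2,\dots$ be i.i.d. with an arbitrary law $P$ on $\mathbb R^d$, $d\ge2$. Let $Q$ be the product of the marginals of $P$. The information $I_\alpha=I_\alpha(\mathbf X)\in[0,\infty]$ is the Rényi divergence of order $\alpha>0$ of $P$ from $Q$. Write $f$ for the density of the absolutely continuous part of $P$ with respect to $Q$, and put $f=\infty$ on a $Q$-null set carrying the singular part. Then

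$$I_\alpha=\frac1{\alpha-1}\log\mathbb E f(\mathbf X)^{\alpha-1}\quad(\alpha\ne1),\qquad I_1=\mathbb E\log f(\mathbf X).$$

Rényi divergence does not increase when a Markov kernel is applied to both measures. It is nondecreasing in $\alpha$, is continuous on the interval where it is finite, and satisfies $I_\alpha\uparrow I_1$ as $\alpha\uparrow1$ (van Erven and Harremoës, 2014).

One approach to estimating $I_1$ uses data-dependent partitions, for which Silva and Narayanan (2010) prove strong consistency when there is a density. Another combines nearest neighbor entropy estimates (Kozachenko and Leonenko, 1987; Kraskov et al., 2004). Ma and Sun (2011) apply such an entropy estimate to the ranks. We study graph estimators on ranks, including those based on trees and tours.

## 3 The Algorithm

### 3.1 Step 1: Passing to Ranks

Attach independent uniform variables $\zeta_{tj}\in(0,1)$ to the entries $X_{tj}$. Let $n\hat Z_{tj}$ be the rank of $X_{tj}$ among $X_{1j},\dots,X_{nj}$, with ties broken by the $\zeta_{tj}$. This gives points $\hat{\mathbf Z}_{1:n}=(\hat{\mathbf Z}_1,\dots,\hat{\mathbf Z}_n)$ in $[0,1]^d$. If the marginals are continuous, no randomization is needed.

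**Rationale** Let $F_j$ be the $j$-th marginal distribution function, and put

$$Z_{tj}=F_j(X_{tj}-)+\zeta_{tj}\bigl(F_j(X_{tj})-F_j(X_{tj}-)\bigr).$$

This variable is uniform, and $X_{tj}=F_j^{-1}(Z_{tj})$ a.s. (Rüschendorf, 2009). Almost surely, $\hat{\mathbf Z}_{1:n}$ consists of the normalized ranks of $\mathbf Z_{1:n}$.

Let $\lambda$ be Lebesgue measure on the cube, and decompose the law of $\mathbf Z=\mathbf Z_1$ as $\mu=c\lambda+\mu_\perp$. Put $c=\infty$ on a null set carrying the singular part $\mu_\perp$. The transformation takes $(P,Q)$ to $(\mu,\lambda)$, and the quantile functions take it back. Hence

$$e^{(\alpha-1)I_\alpha}=\mathbb E\,c(\mathbf Z)^{\alpha-1}\quad(\alpha\neq1),\qquad I_1=\mathbb E\log c(\mathbf Z).\tag{1}$$

### 3.2 Step 2: Graph Optimization at an Arbitrary Order

We consider three systems of graphs $\mathfrak G$.

- **Trees:** all spanning trees. Put $\kappa=r=k=1$.
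- **Tours:** all Hamiltonian cycles. Put $\kappa=r=k=1$.
- **Neighbor graphs:** the directed graph joining each point to its $l$-th nearest neighbor for all $l$ in a fixed finite nonempty set $S$ of positive integers. Put $\kappa=|S|$, $r=\min S$ and $k=\max S$. Ties do not affect the edge lengths. The $k$-NN graph is the case $S=\{1,\dots,k\}$.

Throughout, $n\ge k+2$. The number of edges $|E|$ is $n-1$ for trees and $\kappa n$ otherwise. Write $\|e\|$ for the length of an edge. For a nondecreasing cost $h$, define

$$T_n(h;\mathbf z_{1:n})=\min_{G\in\mathfrak G}\frac1{|E|}\sum_{e\in E(G)}h(n\|e\|^d),\qquad T_n(h)=T_n(h;\hat{\mathbf Z}_{1:n}).$$

Let $\phi_\alpha(t)=\int_1^tu^{-\alpha}du$. This is $(t^{1-\alpha}-1)/(1-\alpha)$ for $\alpha\ne1$, and $\log t$ for $\alpha=1$. The estimator is

$$\hat I_{n,\alpha}=\log\frac{\beta_\alpha}{M_{n,\alpha}},\qquad M_{n,\alpha}=\phi_\alpha^{-1}\bigl(T_n(\phi_\alpha)\bigr),\tag{2}$$

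where $\beta_\alpha$ is the limit of $M_{n,\alpha}$ for data with independent coordinates. We prove below that this limit exists, so it can be found by simulation.

The quantity $M_{n,\alpha}$ is the smallest power mean of order $1-\alpha$ of the numbers $n\|e\|^d$. In particular, it is nonincreasing in $\alpha$.

**Rationale** For $\alpha\ne1$, let $L_n=\sum_e\|e\|^{d(1-\alpha)}$, summed over an optimal graph, and let $\gamma=\kappa\beta_\alpha^{1-\alpha}$. Then

$$\frac1{\alpha-1}\log\frac{L_n}{\gamma n^\alpha}=\hat I_{n,\alpha}+\frac1{\alpha-1}\log\frac{|E|}{\kappa n}.\tag{3}$$

For $\alpha<1$ the left side is the original REGO estimator. The last term is zero for tours and neighbor graphs. For trees it is of order $1/(n|1-\alpha|)$, and dropping it allows $\alpha$ to approach one freely. For $\alpha>1$ the optimal graph still prefers short edges, so it maximizes the sum of negative powers. The starting point of this paper is the following result.

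**Theorem 1** (Póczos et al., 2010; Pál et al., 2010). *Let $d\ge3$ and $1/2<\alpha<1$, and let $\mathbf X$ have a density. Then $\hat I_{n,\alpha}\to I_\alpha$ almost surely.*

**Previous work** Graph estimators of entropy go back to Hero and Michel (1998). They rest on the limit theory begun by Beardwood et al. (1959) and presented by Steele (1997) and Yukich (1998). The neighbor graphs with general $S$ are due to Pál et al. (2010). Laws of large numbers with general edge weights were obtained by Jiménez and Yukich (2002) and Penrose and Yukich (2003).

For $\alpha\ge1$ the closest results concern nearest neighbors of unranked i.i.d. points. Devroye and Györfi (2021) prove strong consistency of the Kozachenko–Leonenko estimator for compactly supported densities with finite entropy. Orders above one were studied by Leonenko et al. (2008), and Penrose and Yukich (2009) prove $L^1$ convergence for $1<\alpha<2$ and bounded densities. These results do not cover ranks or tours. Our use of the maximal function and the Efron–Stein inequality in Lemma 6 follows Devroye and Györfi.

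## 4 Theory

The letter $C$ denotes constants that depend only on $d$ and $\mathfrak G$, unless stated otherwise. We write $\log_+x=\max(\log x,0)$.

### 4.1 Strong consistency

**Theorem 2.** *Let $d\ge2$, and let $\mathfrak G$ be any of the systems above. The constants $\beta_\alpha$ exist and form a positive, finite, continuous function on $(0,r+1)$. For an i.i.d. sample from any distribution on $\mathbb R^d$, the following hold together with probability one.*

*(a) $\hat I_{n,\alpha}\to I_\alpha\in[0,\infty]$ for every $\alpha\in(0,r+1)$.*

*(b) The convergence is uniform on compact subsets of $\{\alpha\in(0,r+1):I_\alpha<\infty\}$. Moreover, $\hat I_{n,\alpha_n}\to I_1$ for every sequence $\alpha_n\in(0,1]$ tending to one, whether or not $I_1$ is finite.*

*(c) $L_n/n^\alpha\to\infty$ for every $\alpha\ge r+1$.*

By (c), when $\alpha\ge r+1$ no constant $\gamma$ makes the left side of (3) consistent, even for independent coordinates. Recall that $r+1=2$ for trees, tours and $k$-NN graphs.

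The proof has three parts. We first treat bounded costs. We then remove the truncation of long edges by a deterministic argument, and that of short edges by probabilistic ones.

We begin with some standard geometry (cf. Steele, 1997; Yukich, 1998). A *linear forest* is a union of disjoint paths, where a single vertex counts as a path.

**Lemma 1.** *Consider finitely many distinct points of $[0,1]^d$.*

*(i) A spanning forest with $j$ components can be completed to a tree, and a spanning linear forest with $j$ components to a tour, by adding at most $j$ edges. The $l$-th longest added edge satisfies $\|e\|^d\le C/l$. The $l$-th longest edge of a neighbor graph satisfies the same bound.*

*(ii) A Euclidean minimal spanning tree is optimal for every nondecreasing cost, and its degrees are at most $C$. A point is a nearest neighbor of at most $C$ others. Deleting a point changes the first $k$ neighbor distances of at most $C$ others.*

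*Proof.* (i) While $l\ge2$ components remain, choose a vertex from each, taking an endpoint in the case of paths. By a volume argument, two of the chosen vertices are within distance $Cl^{-1/d}$. Join them. For a tour, close the final path by an edge of length at most $\sqrt d$.

For neighbor graphs and $\rho\le\sqrt d$, divide the cube into at most $C\rho^{-d}$ cells of diameter at most $\rho$. An edge longer than $\rho$ starts in a cell with at most $k$ points. So there are at most $C\rho^{-d}$ such edges.

(ii) Optimality follows from Kruskal's algorithm. Two tree neighbors of $v$ subtend an angle of at least $60^\circ$ at $v$, and so do two points having $v$ as a nearest neighbor. This gives the first two bounds.

For the last, partition space into $C$ cones with apex $v$ and angular diameter at most $60^\circ$. Order the points in each cone by their distance to $v$. If $u$ is not among the first $k$, then those $k$ points are within distance $\|u-v\|$ of $u$. Deleting $v$ therefore leaves the first $k$ neighbor distances of $u$ unchanged. □

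We call the completion in (i) *patching*. It uses no triangle inequality for the cost.

Let $\mathcal H$ be the class of continuous nondecreasing functions $h:[0,\infty)\to\mathbb R$ that are eventually constant. We interpret $h(\cdot/\infty)$ as the constant function $h(0)$.

**Lemma 2.** *There is a functional $\ell$ on $\mathcal H$, depending only on $d$ and $\mathfrak G$, such that for each $h\in\mathcal H$, almost surely,*

$$\lim_nT_n(h)=\lim_nT_n(h;\mathbf Z_{1:n})=\mathbb E\,\ell\bigl(h(\cdot/c(\mathbf Z))\bigr).$$

*The functional is monotone, and $\ell(Ah+B)=A\ell(h)+B$ for constants $A\ge0$ and $B$. In particular, it is 1-Lipschitz for the supremum norm.*

*Proof.* Put $g=h(\infty)-h\ge0$, and choose $b$ such that $g=0$ on $[b,\infty)$. For a finite set $V\subset\mathbb R^d$, define $A_g(V)$ as follows. For trees it is the maximum of $\sum_eg(\|e\|^d)$ over forests on $V$. For tours it is the maximum over linear forests. For neighbor graphs it is the sum over the edges of the graph, where a missing neighbor contributes zero.

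Forests extend to trees, linear forests extend to tours, and a tour minus an edge is a linear forest. Thus

$$T_n(h;\mathbf z_{1:n})=h(\infty)-A_g(n^{1/d}\mathbf z_{1:n})/|E|+O(1/n).\tag{4}$$

For disjoint sets, $A_g(V\cup V')\ge A_g(V)+A_g(V')$, with equality if their distance is at least $b^{1/d}$. By Lemma 1(ii), and since paths have degrees at most two,

$$0\le A_g(V\cup\{v\})-A_g(V)\le Cg(0).\tag{5}$$

*Homogeneous points.* Let $u(L)$ be the mean of $A_g$ for a unit intensity Poisson process on $[0,L]^d$. Then $u(L)\le Cg(0)L^d$ and $u(L)\ge\lfloor L/L'\rfloor^du(L')$. Hence

$$\Gamma(g):=\lim_{L\to\infty}u(L)/L^d=\sup_Lu(L)/L^d<\infty.\tag{6}$$

By scaling, the corresponding limit at intensity $\tau$ is $\theta(\tau)=\tau\Gamma(g(\cdot/\tau))$, with $\theta(0)=0$. By (5) and superposition of Poisson processes, $\theta$ is Lipschitz.

*General laws.* Let $\nu=p\lambda+\nu_\perp$ be a finite atomless measure on the cube, and let $\mathcal P_{n\nu}$ be a Poisson process with intensity $n\nu$. We claim that

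$$\frac1n\mathbb EA_g(n^{1/d}\mathcal P_{n\nu})\to\int\theta(p)\,d\lambda+\kappa g(0)\,\nu_\perp([0,1]^d).\tag{7}$$

Both sides are Lipschitz in $\nu$ for the total variation norm, uniformly in $n$. So we may assume that $\nu_\perp$ is carried by a compact null set, and that $p$ is a step function on finitely many disjoint closed cubes avoiding this set. These pieces are at positive distances from one another, so $A_g$ is additive over them for large $n$. On each cube, (7) is the definition of $\theta$.

On the null set, each point accounts for at most $\kappa g(0)$. For a lower bound, take a grid of cubes of diameter $(\varepsilon/n)^{1/d}$. A compact null set meets $o(n)$ of these cubes, and a cube with $j$ points contributes at least $\kappa(j-k)g(\varepsilon)$. Superadditivity and $\varepsilon\to0$ complete the proof of (7).

Take $\nu=\mu$. By (5), replacing the Poisson process by $\mathbf Z_{1:n}$ changes the mean of $A_g$ by $O(\sqrt n)$. Again by (5), McDiarmid's inequality and the Borel–Cantelli lemma give almost sure convergence. Now (4) gives the stated limit of $T_n(h;\mathbf Z_{1:n})$, with

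$$\ell(h)=h(\infty)-\Gamma(g)/\kappa.\tag{8}$$

Taking $c\equiv1$ shows that $\ell$ inherits the stated properties from $T_n$.

*Ranks.* Fix $i\ne i'$ and a coordinate $j$. Put $D=|Z_{ij}-Z_{i'j}|$ and $\hat D=|\hat Z_{ij}-\hat Z_{i'j}|$. Given the two points, $n\hat D-1$ is binomial with parameters $n-2$ and $D$. Bernstein's inequality, a union bound and the Borel–Cantelli lemma show that almost surely, for large $n$ and all $i,i',j$,

$$|\hat D-D|\le C\sqrt{\frac{D\log n}n}+C\frac{\log n}n\le n^{-1/4}D+Cn^{-3/4}\log n.$$

Put $x=n^{1/d}\|\mathbf Z_i-\mathbf Z_{i'}\|$ and $\hat x=n^{1/d}\|\hat{\mathbf Z}_i-\hat{\mathbf Z}_{i'}\|$. Since $d\ge2$, we get $|\hat x-x|\le n^{-1/4}(x+C\log n)$. The function $x\mapsto h(x^d)$ is continuous and eventually constant, so $h(\hat x^d)-h(x^d)\to0$ uniformly over pairs.

Minima of averages and order statistics are 1-Lipschitz under uniform changes of the costs. Hence $T_n(h)-T_n(h;\mathbf Z_{1:n})\to0$. □

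For $0<a<b\le\infty$, put $\phi_\alpha^{a,b}(t)=\phi_\alpha(\min\{\max\{t,a\},b\})$. Let $\hat R_i$ be the distance from $\hat{\mathbf Z}_i$ to its $r$-th nearest neighbor, and set

$$\hat U_i=\frac1{n\hat R_i^d},\qquad\Delta_{n,\alpha}(K)=\frac1n\sum_{i=1}^n\int_K^\infty u^{\alpha-2}\,\mathbb I_{\{u<\hat U_i\}}\,du.$$

For $K\ge1$, the quantity $\Delta_{n,\alpha}(K)$ is nondecreasing in $\alpha$.

**Lemma 3.** *For all $\alpha>0$ and $0<a<b<\infty$,*

$$0\le T_n(\phi_\alpha^{a,\infty})-T_n(\phi_\alpha^{a,b})\le Cb^{-\alpha}/\alpha,\tag{9}$$

$$0\le T_n(\phi_\alpha^{a,\infty})-T_n(\phi_\alpha)\le C\Delta_{n,\alpha}(1/a).\tag{10}$$

*These bounds hold with any $n$ distinct points of the cube in place of $\hat{\mathbf Z}_{1:n}$.*

*Proof.* The lower bounds follow from monotonicity. Take an optimal tree or tour for $\phi_\alpha^{a,b}$, delete its edges with $n\|e\|^d\ge b$, if any, and patch. Every deleted edge had the largest possible truncated cost, so the new graph is still optimal.

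By Lemma 1(i), for $t\ge b$ this graph has at most $Cn/t$ edges with $n\|e\|^d>t$. A neighbor graph has the same property. Removing the upper truncation therefore adds at most $\int_b^\infty(Cn/t)\,t^{-\alpha}dt$ to the total cost. This proves (9).

The edges of any admissible graph can be directed so that at most $\kappa$ leave each vertex $i$, all of length at least $\hat R_i$. Lower truncation raises the cost of such an edge by at most $(\phi_\alpha(a)-\phi_\alpha(1/\hat U_i))_+$. This is the $i$-th integral in $\Delta_{n,\alpha}(1/a)$, which proves (10). □

For $\alpha\ge1$, it remains to find deterministic numbers $\delta(K)$, tending to zero as $K\to\infty$, such that for each $K\ge1$,

$$\limsup_n\Delta_{n,\alpha}(K)\le\delta(K)\quad\text{a.s.}\tag{11}$$

We need a discrete form of the Hardy–Littlewood weak type inequality.

**Lemma 4.** *Let $y_1\le\dots\le y_n$ and $B_i=\max_{l\ne i}|y_l-y_i|/|l-i|$. Then $\#\{i:B_i>t\}\le4(y_n-y_1)/t$ for all $t>0$.*

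*Proof.* Cover these indices by intervals $[l,l']$ with $l<l'$ and $y_{l'}-y_l>t(l'-l)$. A minimal subcover covers each point at most twice, so its total length is at most $2(y_n-y_1)/t$. Each interval contains at most $2(l'-l)$ integers. □

The next lemma allows dependence, for use in Section 4.3. It covers i.i.d. samples with $I_1<\infty$, for which $p_t=c$. The supermartingale in its proof is a version of the likelihood ratio bound of Algoet and Cover (1988).

**Lemma 5.** *Let $(\mathbf Z_t)_{t\in\mathbb Z}$ be a stationary ergodic process in $[0,1]^d$. Suppose that $\mathbf Z_t$ has a conditional Lebesgue density $p_t$ given its past, and that $\mathbb E\log_+p_0(\mathbf Z_0)<\infty$. Then (11) holds for $\alpha=1$.*

*Proof.* Let $R_i$ be the first neighbor distance of $\mathbf Z_i$ in $\mathbf Z_{1:n}$, and put $U_i=1/(nR_i^d)$. In each coordinate $j$, apply Lemma 4 to the ordered values of $nZ_{ij}$. Taking the maximum over coordinates gives numbers $B_i$ such that

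$$\|\mathbf Z_i-\mathbf Z_l\|\le B_i\|\hat{\mathbf Z}_i-\hat{\mathbf Z}_l\|\ \text{ for all }l,\qquad\#\{i:B_i>t\}\le4dn/t.$$

Thus $\hat U_i\le B_i^dU_i$ and $n^{-1}\sum_i\log_+(B_i/K)\le4d/K$.

Put $u_1=0$ and $u_t(z)=1/(t\min_{1\le l<t}\|z-\mathbf Z_l\|^d)$ for $t\ge2$. If $\mathbf Z_l$ is a nearest neighbor of $\mathbf Z_i$ and $t=\max(i,l)$, then $U_i\le u_t(\mathbf Z_t)$. By Lemma 1(ii), each $t$ arises from at most $C$ indices $i$. Therefore

$$\Delta_{n,1}(K^{d+1})\le\frac{4d^2}K+\frac Cn\sum_{t=1}^n\log_+\frac{u_t(\mathbf Z_t)}K.\tag{12}$$

The set $\{u_t>u\}$ is covered by $t-1$ balls of radius $(tu)^{-1/d}$, so its volume is at most $C/u$. It follows that $\int(\max\{1,u_t/K\}^{1/2}-1)\,d\lambda\le C/K$. Define

$$\eta_t=\max\{1,u_t(\mathbf Z_t)/K\}^{1/2}\,\min\{1,\sqrt K/p_t(\mathbf Z_t)\}.$$

The conditional mean of $\eta_t$ given the past is

$$\int\max\{1,u_t/K\}^{1/2}\min\{p_t,\sqrt K\}\,d\lambda\le1+CK^{-1/2}.$$

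Hence $(1+CK^{-1/2})^{-n}\prod_{t=1}^n\eta_t$ is a nonnegative supermartingale, and so is almost surely bounded. Taking logarithms and applying the ergodic theorem gives

$$\limsup_n\frac1{2n}\sum_{t=1}^n\log_+\frac{u_t(\mathbf Z_t)}K\le\frac C{\sqrt K}+\mathbb E\log_+\frac{p_0(\mathbf Z_0)}{\sqrt K}.$$

The right side tends to zero as $K\to\infty$. Together with (12), this proves the lemma. □

**Lemma 6.** *If the sample is i.i.d., $1<\alpha<r+1$ and $I_\alpha<\infty$, then (11) holds.*

*Proof.* In this proof constants may also depend on $\alpha$. Put $q=\alpha-1\in(0,r)$. By (1), $\mu_\perp=0$ and $c\in L^\alpha$.

Let $c^*(z)=\sup_{\rho>0}\mu(B(z,\rho))/\rho^d$, where $B(z,\rho)$ is the Euclidean ball. Hölder's inequality and the Hardy–Littlewood inequality $\|c^*\|_\alpha\le C\|c\|_\alpha$ give

$$\mathbb Ec^*(\mathbf Z)^q\le\|c\|_\alpha\|c^*\|_\alpha^q<\infty.$$

Let $\xi$ be uniform on $(0,1)$ and independent of $\mathbf Z$, and put $W=c^*(\mathbf Z)^q\xi^{-q/r}$. Since $q<r$, we have $\mathbb EW<\infty$. Also,

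$$\mathbb P(W>u^q)=\mathbb E\min\{1,(c^*(\mathbf Z)/u)^r\}.\tag{13}$$

*Unranked points.* We truncate along a geometric subsequence, as in Etemadi (1981). Let $N\ge4(r+1)$ run through the powers of two. Let $R_i$ be the $r$-th neighbor distance of $\mathbf Z_i$ in $\mathbf Z_{1:N}$, and put $U_i=1/(NR_i^d)$.

The event $U_i>u$ requires $r$ other points in a ball of mass at most $c^*(\mathbf Z_i)/(Nu)$. By a union bound and (13), $U_i^q$ is stochastically dominated by $W$. Put

$$\Sigma_N=\sum_{i\le N}\min\{U_i^q,N\}\,\mathbb I_{\{U_i>K\}}.$$

Suppose that deleting $\mathbf Z_i$ changes $R_l$. Then $\mathbf Z_i$ lies in the closed ball $B(\mathbf Z_l,R_l)$, which contains at least $r+1$ sample points. So $R_i\le2R_l$. By Lemma 1(ii), there are at most $C$ such indices $l$. Deleting $\mathbf Z_i$, with the scaling factor $N$ kept fixed, therefore changes $\Sigma_N$ by at most $C\min\{U_i^q,N\}$. The Efron–Stein inequality gives

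$$\sum_N\frac{\operatorname{Var}\Sigma_N}{N^2}\le C\,\mathbb E\sum_N\frac{\min\{W,N\}^2}N\le C\,\mathbb EW<\infty.$$

Moreover, $\sum_N\mathbb P(\max_iU_i^q>N)\le\sum_NN\,\mathbb P(W>N)\le2\mathbb EW$. Chebyshev's inequality and the Borel–Cantelli lemma yield

$$\limsup_N\frac1N\sum_{i\le N}U_i^q\,\mathbb I_{\{U_i>K\}}\le\mathbb E\bigl[W\mathbb I_{\{W>K^q\}}\bigr]\quad\text{a.s.}\tag{14}$$

*Points where ranking may shrink distances.* For an integer $t\ge0$, define the event $\mathcal E_{i,t}$ as follows: for some coordinate $j$, an open interval of length $t/N$ with endpoint $Z_{ij}$ lies in $[0,1]$ and contains fewer than $t/8$ of $Z_{1j},\dots,Z_{N/2,j}$. The event $\mathcal E_{i,0}$ is empty. Put $t_i=\lfloor NR_i/\sqrt d\rfloor$, and call $i$ *bad* if $\mathcal E_{i,t_i}$ occurs.

Condition on $\mathbf Z_i$ and on at most $r$ other points. Since the marginals are uniform, the count in each interval is at least a binomial variable with mean at least $t/4$. By Chernoff's bound, $\mathcal E_{i,t}$ has conditional probability at most $2de^{-t/32}$.

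The event $t_i=t$ requires $r$ other points within distance $\sqrt d(t+1)/N$ of $\mathbf Z_i$. We may either ignore this requirement or take a union bound over these $r$ points. This gives

$$\mathbb P(i\text{ bad}\mid\mathbf Z_i)\le C\sum_{t\ge1}(t+1)^{dr}e^{-t/32}\min\bigl\{1,(c^*(\mathbf Z_i)/N^{d-1})^r\bigr\}.$$

By (13), $\mathbb P(i\text{ bad})\le C\,\mathbb P(W>N^{(d-1)q})$. The numbers $N^{(d-1)q}$ grow geometrically, so

$$\mathbb E\sum_N\frac{N^{(d-1)q}}N\,\#\{i\le N:i\text{ bad}\}\le C\,\mathbb EW<\infty.\tag{15}$$

In particular, the summands tend to zero almost surely.

*All sample sizes.* Let $N/2<n\le N$. We always have $\hat R_i\ge1/n$, so $\hat U_i\le N^{d-1}$. By (15), the contribution of bad points to $n^{-1}\sum_i\hat U_i^q$ tends to zero almost surely.

Suppose that $i\le n$ is not bad. One of the $r$ nearest neighbors of $\hat{\mathbf Z}_i$, say $\hat{\mathbf Z}_l$, satisfies $\|\mathbf Z_i-\mathbf Z_l\|\ge R_i$. In some coordinate $j$ we then have $|Z_{ij}-Z_{lj}|\ge t_i/N$. Hence at least $t_i/8$ of the first $n$ observations lie strictly between these two values. It follows that

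$$n\hat R_i\ge1+t_i/8\ge NR_i/(8\sqrt d),$$

and so $\hat U_i\le2(8\sqrt d)^dU_i$. Since $\Delta_{n,\alpha}(K)\le(qn)^{-1}\sum_i\hat U_i^q\,\mathbb I_{\{\hat U_i>K\}}$, the bound (11) follows from (14). □

*Proof of Theorem 2.* **Step 1: the constants.** Suppose that $c\equiv1$. Fix $0<\alpha_0<1<\alpha_1<r+1$, and take $\delta$ from Lemma 6 at order $\alpha_1$. For $\alpha\in[\alpha_0,\alpha_1]$ and $a<1<b$, Lemmas 2 and 3 give

$$\limsup_n|T_n(\phi_\alpha)-\ell(\phi_\alpha^{a,b})|\le Cb^{-\alpha_0}/\alpha_0+C\delta(1/a)\quad\text{a.s.}$$

Thus $\ell(\phi_\alpha^{a,b})$ tends to a finite limit $\ell_\alpha$ as $a\to0$ and $b\to\infty$, and $T_n(\phi_\alpha)\to\ell_\alpha$ almost surely. The first convergence is uniform on $[\alpha_0,\alpha_1]$. Each $\ell(\phi_\alpha^{a,b})$ is continuous in $\alpha$, so $\ell_\alpha$ is continuous as well.

It follows that $M_{n,\alpha}$ has a deterministic limit $\beta_\alpha\in[0,\infty]$. This limit is finite for $\alpha<1$, where $\phi_\alpha(\infty)=\infty$. It is positive for $1<\alpha<r+1$, where $\phi_\alpha(0)=-\infty$. Being nonincreasing in $\alpha$, it is positive and finite throughout $(0,r+1)$. The equation $\phi_\alpha(\beta_\alpha)=\ell_\alpha$ shows that it is continuous.

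For $\alpha<1$ we also have

$$0\le\phi_\alpha^{a,\infty}-\phi_\alpha\le a^{1-\alpha}/(1-\alpha).\tag{16}$$

By Lemma 2, (9) and (16), unranked uniform points give the same limit $\ell_\alpha$. So $\gamma=\kappa\beta_\alpha^{1-\alpha}$ is indeed the constant of the original estimator.

**Step 2: a fixed order.** Now let the distribution be arbitrary. Fix $\alpha\in(0,r+1)$, and write $\phi=\phi_\alpha$ and $F_{a,b}(\tau)=\ell(\phi^{a,b}(\cdot/\tau))$. For $0<\tau<\infty$, the identity $\phi(t/\tau)=\tau^{\alpha-1}\phi(t)+\phi(1/\tau)$ gives

$$F_{a,b}(\tau)=\tau^{\alpha-1}\ell(\phi^{a\tau,b\tau})+\phi(1/\tau)\longrightarrow\phi(\beta_\alpha/\tau)\qquad(a\to0,\ b\to\infty).$$

The same limit holds at $\tau=\infty$, where $F_{a,b}=\phi(a)$.

The function $F_{a,b}$ is nondecreasing in both $a$ and $b$, and is at least $\phi(a)$. Let $F_{a,\infty}$ be its limit as $b\to\infty$. By Lemma 2, (9) and monotone convergence,

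$$T_n(\phi^{a,\infty})\to\mathbb EF_{a,\infty}(c(\mathbf Z))<\infty\quad\text{a.s.}$$

Let $a\downarrow0$ along a sequence. Monotone convergence and (1) give

$$\lim_{a\downarrow0}\lim_nT_n(\phi^{a,\infty})=\mathbb E\phi(\beta_\alpha/c(\mathbf Z))=\phi(\beta_\alpha e^{-I_\alpha})\quad\text{a.s.}\tag{17}$$

Since $\phi\le\phi^{a,\infty}$, we obtain $\limsup_nM_{n,\alpha}\le\beta_\alpha e^{-I_\alpha}$. This settles the case $I_\alpha=\infty$.

If $I_\alpha<\infty$, the lower truncation in (17) can be removed. For $\alpha<1$ use (16). For $\alpha=1$ use (10) and Lemma 5, and for $\alpha>1$ use (10) and Lemma 6. In every case $M_{n,\alpha}\to\beta_\alpha e^{-I_\alpha}$ almost surely.

**Step 3: all orders at once.** Let $J=\{\alpha\in(0,r+1):I_\alpha<\infty\}$. Work on an event of probability one on which Step 2 holds at all rational orders in $(0,r+1)$, and at $\sup J$ if this lies in $(0,r+1)$.

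The functions $\alpha\mapsto-\log M_{n,\alpha}$ are nondecreasing, and $I_\alpha-\log\beta_\alpha$ is continuous on $J$. Bracketing by a fine finite grid of the chosen orders gives uniform convergence on compact subsets of $J$. At any other order outside $J$, comparison with a smaller rational order outside $J$ gives the limit $\infty$. This proves (a) and the first part of (b).

Let $\alpha_n\le1$ tend to one. If $I_1<\infty$, uniform convergence on $[1/2,1]$ gives $\hat I_{n,\alpha_n}\to I_1$. If $I_1=\infty$, monotonicity gives $\liminf_n\hat I_{n,\alpha_n}\ge I_\alpha+\log(\beta_1/\beta_\alpha)$ for every $\alpha<1$, and we let $\alpha\uparrow1$.

**Step 4: the endpoint.** Let $q=\alpha-1\in(0,r)$. Take $h=\phi_\alpha^{a,b}$ and $g=h(\infty)-h$. As $a\to0$ and $b\to\infty$, we have $g(t)\to t^{-q}/q$, and (8) gives $\Gamma(g)\to\kappa\beta_\alpha^{-q}/q$.

Let $D$ be the diameter of $r+1$ independent uniform points of the cube. In (6), take $L=1$ and keep only the event that there are exactly $r+1$ points. This gives $\Gamma(g)\ge\mathbb Eg(D^d)/C$. By Fatou's lemma, $\beta_\alpha^{-q}\ge\mathbb ED^{-dq}/C$.

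Since $\mathbb P(D^d\le t)\ge t^r/C$ for $t\le1$, we have $\mathbb ED^{-dr}=\infty$. A second use of Fatou's lemma shows that $\beta_\alpha\to0$ as $\alpha\uparrow r+1$. For $\alpha'\ge r+1$, monotonicity and (a) now give

$$\limsup_nM_{n,\alpha'}\le\inf_{\alpha<r+1}\beta_\alpha e^{-I_\alpha}=0.$$

Therefore, at order $\alpha'$, we have $L_n/n^{\alpha'}=(|E|/n)M_{n,\alpha'}^{1-\alpha'}\to\infty$. □

**Discussion** The exceptional null set does not depend on the order, so the sequence $\alpha_n$ in (b) may be chosen from the data. It may also approach one from above, provided that $I_\alpha<\infty$ for some $\alpha>1$.

For trees the normalization matters. By (3), when $I_1<\infty$ the original formula is consistent along $\alpha_n\uparrow1$ if and only if $n(1-\alpha_n)\to\infty$. For tours and neighbor graphs there is no such restriction.

### 4.2 Robustness

Póczos et al. (2010, Proposition 3) study the influence of one observation through the smoothness inequality for Euclidean functionals. That inequality keeps the other points fixed, whereas an outlier also moves their ranks. The next result accounts for this movement and allows any number of outliers. Tie-breaking variables are regarded as part of the observations.

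**Theorem 3.** *Suppose that two samples of size $n$ differ, after reordering, in at most $m$ observations. Mark the quantities computed from the second sample by primes. Then*

$$|L_n-L_n'|\le Cm^\alpha/\alpha\quad(0<\alpha<1),\qquad|\hat I_{n,1}-\hat I'_{n,1}|\le C\,\frac{m\log n}n.$$

*Consequently, strong consistency survives arbitrary, data-dependent replacement of $o(n)$ observations when $\alpha<1$, and of $o(n/\log n)$ observations when $\alpha=1$.*

Both bounds follow from one inequality.

**Lemma 7.** *Let $0<s<1$. Let $h\ge0$ be nondecreasing, with $h(ut)\le u^sh(t)$ for all $u\ge1$ and $t\ge0$. Put $\omega(x)=h(1)n^sx^{1-s}/(1-s)$. For samples as in Theorem 3,*

$$|T_n(h)-T_n'(h)|\le C\omega(m)/n.$$

*Proof.* For a set $V$ of at most $n$ points in the cube, let $\Lambda(V)$ be the minimum of $\sum_eh(n\|e\|^d)$ over admissible graphs on $V$. The scaling factor $n$ is kept fixed. The assumption on $h$ gives $\sum_{l\le j}h(Cn/l)\le C\omega(j)$ for $j\le\kappa n$. We deduce two facts.

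(A) *Any $j$ edges of an optimal graph cost at most $C\omega(j)$.* For trees and tours, delete these edges, patch, and use optimality. For neighbor graphs, use Lemma 1(i) directly.

(B) *Adding or deleting $m$ points changes $\Lambda$ by at most $C\omega(m)$.* For trees, use a Euclidean minimal spanning tree. Adding isolated vertices or deleting vertices leaves at most $Cm$ components, which we patch. For tours, first delete an edge and then do the same. For neighbor graphs, Lemma 1(ii) shows that only $Cm$ edge lengths change, and (A) applies.

We may assume that $1\le m\le n/2$ and $n\ge2k+4$. Otherwise either $m=0$, or $m\ge n/C$ and (A) suffices.

Take $n-m$ observations common to both samples. Let $V=\{v_i\}$ consist of their rank vectors among themselves, and let $V^+=\{v_i^+\}$ consist of their rank vectors in the first sample, all divided by $n$. The set $V$ is the same for both samples. By (B) and symmetry, it suffices to prove $|\Lambda(V^+)-\Lambda(V)|\le C\omega(m)$.

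In a given coordinate, the common observation of rank $l$ has rank $l+y_l$ in the first sample, where $0\le y_1\le\dots\le y_{n-m}\le m$. Lemma 4, applied in each coordinate, gives numbers $B_i$ such that for all $i,l$ and $t>0$,

$$\|v_i-v_l\|\le\|v_i^+-v_l^+\|\le(1+B_i)\|v_i-v_l\|,\qquad\#\{i:B_i>t\}\le4dm/t.$$

In particular, $\Lambda(V)\le\Lambda(V^+)$.

Direct an optimal graph on $V$ so that its out-degrees are at most $\kappa$, and put $B_e=B_i$ if $e$ leaves $v_i$. For trees and tours, transfer the edges with $B_e\le1$ to $V^+$ and patch. At most $Cm$ edges are missing, so patching costs at most $C\omega(m)$. For neighbor graphs, each neighbor distance of $v_i$ grows by a factor of at most $1+B_i$, and the vertices with $B_i>1$ contribute at most $C\omega(m)$ to $\Lambda(V^+)$ by (A).

For $0\le B\le1$ we have $(1+B)^{ds}\le1+2^dsB$. In all three cases, therefore,

$$\Lambda(V^+)-\Lambda(V)\le C\omega(m)+2^ds\int_0^1\sum_{e:B_e>t}h(n\|e\|^d)\,dt.$$

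By (A), the last term is at most $Cs\int_0^1\omega(m/t)\,dt=C\omega(m)$. □

*Proof of Theorem 3.* For $\alpha<1$, apply Lemma 7 with $s=1-\alpha$ and $h(t)=t^s$.

For $\alpha=1$, take $s=1/\log n$ and $h(t)=\log n+\log_+(n^{d-1}t)$. Since $h\ge1/s$,

$$h(ut)\le h(t)+\log u\le(1+s\log u)h(t)\le u^sh(t).$$

An edge between rank vectors has $t=n\|e\|^d\ge n^{1-d}$, and for such $t$ we have $h(t)=\log t+d\log n$. Finally, $h(1)=d\log n$ and $n^s=e$, so $\omega(m)\le Cm\log n$.

The consistency statements follow from these bounds, Theorem 2 and (3). □

Both bounds have the right order. For the first, compare the uniform law on the diagonal of the cube with its mixture with $\lambda$, giving weight $\varepsilon$ to $\lambda$. Samples from these laws can be coupled to differ in $(\varepsilon+o(1))n$ points. By Theorem 2, $L_n/n^\alpha$ tends to $0$ and to $\gamma\varepsilon^\alpha$, respectively.

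For the second, a sample on the diagonal has $\hat I_{n,1}\ge(d-1)\log n-C$, while a uniform sample has $\hat I_{n,1}\to0$. One can pass from one to the other in $\lceil n/m\rceil$ steps of at most $m$ replacements each. For large $n$, some step changes the estimate by at least $m\log n/(Cn)$.

### 4.3 Dependent observations

Ergodicity alone is not enough for consistency. Repeat each term of an i.i.d. uniform sequence twice, with a random phase. The resulting process is stationary and ergodic, and has $I_\alpha=0$. The two copies of a point have adjacent ranks, so the first neighbor estimate tends to infinity. Arlotto and Steele (2016) give a more refined counterexample for tours on unranked points. The following condition is sufficient, and involves no mixing.

**Theorem 4.** *Let $(\mathbf X_t)_{t\in\mathbb Z}$ be stationary and ergodic. Suppose that the conditional law of $\mathbf X_0$ given the past is almost surely absolutely continuous with respect to the law of $\mathbf X_0$. Then almost surely $\hat I_{n,\alpha}\to I_\alpha(\mathbf X_0)$ for all $0<\alpha<1$.*

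*If the Shannon information between $\mathbf X_0$ and the past is finite, then almost surely also $\hat I_{n,\alpha_n}\to I_1(\mathbf X_0)$ for every sequence $\alpha_n\in(0,1]$ tending to one.*

*Proof.* The process $(\mathbf Z_t)$ is obtained from $(\mathbf X_t)$ using independent i.i.d. variables, so it is stationary and ergodic. Absolute continuity is preserved by Markov kernels and by mixtures. Thus $\mathbf Z_t$ has a conditional density $f_t$ with respect to $\mu$, given its own past. We take $f_t(z)$ to be a fixed jointly measurable function of $z$ and that past.

We couple the process to an i.i.d. sequence by the soft local time construction of Popov and Teixeira (2015, Section 4). Its basic step is as follows. Let $\Pi$ be a Poisson process on $[0,1]^d\times(0,\infty)$ with intensity $\mu(dz)\,dv$, and let $f$ be a probability density with respect to $\mu$. The minimum $\xi$ of $v/f(z)$ over $(z,v)\in\Pi$ is standard exponential. It is attained at a unique point, whose first coordinate has law $f\mu$. The remaining points, moved to $(z,v-\xi f(z))$, form a copy of $\Pi$. These three objects are independent.

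Generate $(\mathbf Z_t)_{t\le0}$ independently of $\Pi$, and repeat this step with $f_1,f_2,\dots$. This produces $(\mathbf Z_t)$ with the correct law, together with i.i.d. standard exponentials $\xi_t$ independent of it. The pairs

$$(\mathbf Z_t,H_t),\qquad H_t=\sum_{l=1}^t\xi_lf_l(\mathbf Z_t),\qquad t\ge1,$$

are distinct points of $\Pi$. Listing all points of $\Pi$ by height gives first coordinates $\mathbf Y_1,\mathbf Y_2,\dots$ that are i.i.d. with law $\mu$.

Extend $(\xi_t)$ independently to $t\le0$, and put $b_{t,m}=m^{-1}\sum_{l=t-m+1}^t\xi_lf_l(\mathbf Z_t)$. For $\mu$-almost every $z$ we have $\mathbb Ef_0(z)=1$. The ergodic theorem for the backward shift and Fubini's theorem show that, almost surely,

$$\frac1m\sum_{l=-m+1}^0\xi_lf_l(z)\to1\quad\text{for $\mu$-almost every }z.$$

The exceptional set of $z$ is determined by $(\xi_t)$ and $(\mathbf Z_t)_{t<0}$. Given these variables, the law of $\mathbf Z_0$ is absolutely continuous with respect to $\mu$. Hence $b_{0,m}\to1$ almost surely.

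Fix $\varepsilon>0$. For $t\ge m_0$ we have $H_t/t=b_{t,t}\le\sup_{m\ge m_0}b_{t,m}$. By the ergodic theorem, the set $\{t:H_t>(1+\varepsilon)t\}$ has upper density at most $\mathbb P(\sup_{m\ge m_0}b_{0,m}>1+\varepsilon)$. This tends to zero as $m_0\to\infty$.

So all but $o(n)$ of $\mathbf Z_1,\dots,\mathbf Z_n$ come from points of height at most $(1+\varepsilon)n$. These are the first $(1+\varepsilon+o(1))n$ points of $\Pi$. Since $\varepsilon$ is arbitrary, $\mathbf Z_{1:n}$ and $\mathbf Y_{1:n}$ almost surely differ in only $o(n)$ points after reordering. Theorems 2 and 3 now give the claim for $\alpha<1$.

For $\alpha=1$, apply Lemma 7 with $s=1/2$ to $h=\phi_1^{a,b}-\log a+2$, where $b<\infty$. It shows that $T_n(\phi_1^{a,b})$ has the same limit as for i.i.d. data. Hence (17) holds, which settles the case $I_1=\infty$.

Suppose that $I_1<\infty$. By data processing, the information between $\mathbf Z_0$ and its past is finite, so $\mathbb E\log_+f_0(\mathbf Z_0)<\infty$. Thus Lemma 5 applies with $p_t=cf_t$, and (10) gives $\hat I_{n,1}\to I_1$. In both cases, the argument of Step 3 above, restricted to $(0,1]$, gives the statement for $\alpha_n$. □

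For example, the theorem applies to every stationary ergodic Markov chain whose transition kernel has a density with respect to its stationary law.

## 5 Discussion and conclusion

With trees, tours or $k$-NN graphs, REGO *(i)* is universally strongly consistent exactly for $0<\alpha<2$, *(ii)* estimates Shannon information directly, or with an order that increases to one at any speed, *(iii)* tolerates $o(n)$ adversarial outliers below order one and $o(n/\log n)$ at order one, and *(iv)* remains consistent at these orders for a broad class of dependent processes.

We have not obtained rates of convergence, which would require assumptions on the distribution. For orders above one our proof uses independence, and it remains open which dependent processes allow consistency in that range.
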